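\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\noindent{\Large\bf Steady states in oriented threshold-linear networks with no sinks}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Morrison, Degeratu, Itskov and Curto proved that a nondegenerate combinatorial threshold-linear network with legal parameters $\eps,\delta$ has no stable fixed points if its graph is oriented and has no sinks. We show how far this theorem can be improved when $\delta<1$. First, nondegeneracy can be dropped if and only if $\delta/(\eps+\delta)$ is not an algebraic integer. At each of the remaining parameters, which are dense in this range, we construct an oriented graph with no sinks whose network has a locally exponentially stable fixed point, although every adjacent linear system is unstable. Second, the theorem does not guarantee oscillations of observable size. At the standard parameters, where every network is nondegenerate, the smallest diameter of an attractor of an oriented graph with no sinks on at most $n$ nodes lies between $n^{-Cn}$ and $\exp(-cn^{1/45})$ for large $n$.

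\tableofcontents

\section{Introduction}

Rhythms and sequences in neural circuits are usually modeled by attractors on which the activity keeps moving. Such attractors are hard to locate directly. A convenient alternative is to show that the activity is bounded and that no fixed point is stable, and to conclude that the network must oscillate. How much does this conclusion really guarantee?

Threshold-linear networks (TLNs) are a natural setting for the question. Their early theory dealt with symmetric connectivity and convergence to fixed points \cite{HSS}. Morrison, Degeratu, Itskov and Curto \cite{MDIC} then introduced combinatorial TLNs (CTLNs), whose weights are determined by a directed graph and two parameters $\eps,\delta$. They proved that, for legal parameters, an oriented graph with no sinks gives a network with no stable fixed points, and they used this to find limit cycles, quasiperiodic attractors and chaos. Lack of stable equilibria has since been used as a proxy for oscillation in other linear-threshold models, with numerical support \cite{NPC}.

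Later work has asked which other graphs support stable fixed points \cite{CGM2}. In particular, the conjecture of \cite{MDIC} that only target-free cliques do so was recently disproved \cite{Geneson,Liu}. Those counterexamples are nondegenerate, so their graphs must contain bidirectional edges. Here we stay within the class of oriented graphs with no sinks.

The theorem of \cite{MDIC} assumes that the network is nondegenerate. This may look like a technicality, because the proof shows that every linear piece of the network with two or more active neurons is unstable, whether or not the network is degenerate. Indeed, the eigenvalue test for stability is sometimes stated without the assumption \cite[Section 2]{MC}. We show that the assumption is essential. For legal parameters with $\delta<1$, some oriented graph with no sinks has a stable fixed point exactly when $\delta/(\eps+\delta)$ is an algebraic integer (Theorems~\ref{thm:generic} and~\ref{thm:exact}). One such choice is $\eps=(\sqrt5-1)/4\approx0.309$, $\delta=0.5$.

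The effect is also felt at parameters that are not tuned. For all legal parameters with $\delta<1$, we construct oriented graphs with no sinks whose networks confine the activity to an exponentially small neighborhood of a point, starting from a ball of inverse polynomial radius (Theorem~\ref{thm:small}). At the standard parameters $\eps=0.25$, $\delta=0.5$, these networks satisfy every hypothesis of the theorem of \cite{MDIC}. Theorem~\ref{thm:standard} gives a corresponding lower bound on the size of their attractors. Our stability statements are local, and the graphs we construct are very large.

For general continuous piecewise-linear systems, it is known that the linear pieces do not by themselves settle the stability of an equilibrium on a switching boundary \cite{CFPT}; see \cite{Simpson} for recent work on the discontinuous case. The difficulty here is that the weights take only two prescribed values, and every neuron that is active at the fixed point adds to the instability. We overcome this with a population of neurons that sit at threshold. The analysis uses several classical ideas: the function that Brown and von Neumann used for skew-symmetric games \cite{BvN}, Brune's phase inequality for positive real functions \cite{Brune}, Popov's frequency method \cite{Popov}, and Datko's passage from integral bounds to exponential decay \cite{Datko}. We derive what we need from each.

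\section{Preliminaries}

\subsection{The CTLN model}

Let $G$ be a simple directed graph on $n$ nodes, with $A_{ij}=1$ if $j\to i$ and $A_{ij}=0$ otherwise. Write $\one$ for the all-ones vector and $J=\one\one^T$. The CTLN of $G$ is
\begin{equation}\label{eq:ctln}
\dot x=-x+[y]_+,\qquad y=Wx+\theta\one,\qquad W=-(1+\delta)(J-I)+(\eps+\delta)A,
\end{equation}
where $[\cdot]_+=\max\{\cdot,0\}$ acts on each entry. The state space is the nonnegative orthant, which is forward invariant. The parameters are \emph{legal} if $\eps,\delta,\theta>0$ and $\eps<\delta/(1+\delta)$. The \emph{standard} parameters are $\eps=1/4$, $\delta=1/2$, $\theta=1$. We put
\[
\kappa=\frac{\eps+\delta}{2},\qquad \rho=\frac{\delta}{\eps+\delta},
\]
so that $1/2<\rho<1$ in the legal range. A graph is \emph{oriented} if it has no bidirectional edges, and a \emph{sink} is a node with no outgoing edges.

Norms are Euclidean. The letters $C$ and $c$ denote positive constants that depend only on $\eps,\delta$ and may change from line to line.

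\subsection{Fixed points and attractors}

For $\sigma\subseteq[n]$, let $\cR_\sigma$ be the chamber where $y_i\ge0$ for $i\in\sigma$ and $y_i\le0$ for $i\notin\sigma$. In this chamber \eqref{eq:ctln} agrees with a linear system $L_\sigma$, whose eigenvalues are those of the principal submatrix $-I+W_\sigma$ together with copies of $-1$. We call a fixed point \emph{regular} if $y_i\ne0$ there for all $i$.

The network is \emph{nondegenerate} \cite{CGM,MDIC} if, for every nonempty $\sigma$, the matrix $I-W_\sigma$ is nonsingular and remains so when any one column is replaced by $\one$. Fixed points of nondegenerate networks are regular. Our starting point is the following result.

\begin{theorem}[{\cite[Theorem 3.4]{MDIC}}]\label{thm:source}
A nondegenerate CTLN with legal parameters, whose graph is oriented and has no sinks, has bounded activity and no stable fixed points.
\end{theorem}

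A fixed point $x^*$ is \emph{locally exponentially stable} if $|x(t)-x^*|\le Me^{-t/M}|x(0)-x^*|$ for some $M>0$ and all $x(0)$ near $x^*$. An \emph{attractor} is a nonempty compact invariant set that is Lyapunov stable and attracts a neighborhood of itself.

\section{Mathematical results}

The construction behind Theorems~\ref{thm:exact} and~\ref{thm:small} is described in Section~\ref{sec:construction}. All proofs are in Section~\ref{sec:proofs}.

\subsection{When nondegeneracy is needed}

Recall that an algebraic integer is a root of a monic polynomial with integer coefficients. For most parameters, including all rational ones, Theorem~\ref{thm:source} holds for every oriented graph with no sinks.

\begin{theorem}\label{thm:generic}
Suppose the parameters are legal and $\rho$ is not an algebraic integer. If $G$ is oriented and has no sinks, then its CTLN has no Lyapunov stable fixed point, and the initial conditions of convergent trajectories form a set of measure zero.
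\end{theorem}

Our main result is that, for $\delta<1$, the arithmetic condition cannot be weakened.

\begin{theorem}\label{thm:exact}
Suppose the parameters are legal, $\delta<1$, and $\rho$ is an algebraic integer. Then there is an oriented graph with no sinks whose CTLN has a locally exponentially stable fixed point $x^*$. Every linear system $L_\sigma$ with $x^*\in\cR_\sigma$ has an eigenvalue with positive real part.
\end{theorem}

\begin{corollary}
For legal parameters with $\delta<1$, the word ``nondegenerate'' can be deleted from Theorem~\ref{thm:source} if and only if $\rho$ is not an algebraic integer.
\end{corollary}

Since $\mathbb Z[\sqrt2]$ is dense in $\mathbb R$, the exceptional parameters are dense in this range. Legal CTLNs on oriented graphs with no sinks also satisfy conditions (i) and (ii) of \cite[Theorem 3.3]{MDIC}, the version for general competitive TLNs. Nondegeneracy is therefore essential there too.

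\subsection{How small an attractor can be}

When $\rho$ is not an algebraic integer, almost no trajectory comes to rest. The remaining motion can nevertheless be extremely small.

\begin{theorem}\label{thm:small}
Suppose the parameters are legal and $\delta<1$. For every sufficiently large $n$ there are an oriented graph with no sinks on at most $n$ nodes and a state $x^\circ$ of its CTLN such that
\[
|x(0)-x^\circ|\le\theta n^{-C}\quad\Longrightarrow\quad |x(t)-x^\circ|\le\theta\exp(-cn^{1/45})\ \text{ for all }t\ge n^C.
\]
In particular, the network has an attractor of diameter at most $2\theta\exp(-cn^{1/45})$.
\end{theorem}

At the standard parameters this has the right form, up to the power of $n$. Let $\Delta_n$ be the infimum of the diameters of attractors at these parameters, over all oriented graphs with no sinks on at most $n$ nodes.

\begin{theorem}\label{thm:standard}
At the standard parameters every CTLN is nondegenerate, and for all sufficiently large $n$,
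\[
n^{-Cn}\le\Delta_n\le\exp(-cn^{1/45}).
\]
Thus $\log\log(1/\Delta_n)=\Theta(\log n)$.
\end{theorem}

We have not tried to optimize the exponent $1/45$.

\section{Engineering a steady state}\label{sec:construction}

In this section the parameters are legal and $\delta<1$. Rescaling $x$, we take $\theta=1$. Put
\[
\gamma=1+\delta-\kappa,\qquad \tau=\rho-4\in(-4,-3),\qquad \beta=8\kappa-\delta=-2\kappa\tau .
\]
Note that $\gamma>1$ and $\beta=3\delta+4\eps>\delta$.

Our graph is an orientation of a complete multipartite graph. It has a \emph{core}, whose parts have eight nodes and are called \emph{cells}, and a set of \emph{guards}, whose parts are pairs. Let $B_{ij}=1$ if $i,j$ lie in the same part (including $i=j$), and $B_{ij}=0$ otherwise. Let $S=A-A^T$. Since $A+A^T=J-B$,
\begin{equation}\label{eq:W}
W=-\gamma J+(1+\delta)I-\kappa B+\kappa S .
\end{equation}
It remains to choose the skew-symmetric matrix $S$, with entries $\pm1$ between different parts and $0$ within parts.

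\subsection{The core}

The core firing rates come from a weighted path. Let $m=2k\ge2$. Let $E$ be the matrix indexed by $\{0,\dots,m\}$ with $E_{a,a+1}=1=-E_{a+1,a}$ for $1\le a<m$, and all other entries zero. As $E$ is skew-symmetric, we may define
\[
h=\tau(\tau I+E)^{-1}\one .
\]

\begin{lemma}\label{lem:path}
All entries of $h$ lie in $[1/2,3/2]$. Moreover:
\begin{itemize}
\item[(a)] If $\rho$ is an algebraic integer of degree at most $k$, then $\ell\cdot h=\tau$ for some $\ell\in\mathbb Z^{m+1}$.
\item[(b)] In every case there is $\ell\in\mathbb Z^{m+1}$ with $\sum_a|\ell_a|\le32k$ and $|\ell\cdot h-\tau|\le30\cdot2^{-k}$.
\end{itemize}
\end{lemma}

Fix $\ell$ as in (a) or (b), and put $\Lambda=1+\sum_a|\ell_a|$. Choose a prime $p\equiv3\pmod4$ with
\begin{equation}\label{eq:p}
C_1m^2\Lambda^2\le p\le2C_1m^2\Lambda^2 .
\end{equation}
The large constant $C_1$ will be fixed in Section~\ref{sec:energy}; such a prime exists by the prime number theorem for arithmetic progressions. Let $\chi$ be the Paley matrix, whose $(j,j')$ entry is the Legendre symbol of $j-j'$ modulo $p$. It satisfies $\chi^T=-\chi$, $\chi\one=0$ and $\chi^T\chi=pI-J$. Let $H=J-2I$, of size $m+1$. This is a symmetric sign matrix with eigenvalues $m-1$ and $-2$.

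The cells are indexed by $(a,j)\in\{0,\dots,m\}\times\mathbb F_p$, so the core has $d=8(m+1)p$ nodes. The $8\times8$ block of $S$ with rows in $(a,j)$ and columns in $(b,j')$ is defined as follows.
\begin{itemize}
\item If $j\ne j'$, all its entries equal $H_{ab}\chi_{jj'}$.
\item If $j=j'$ and $a<b$, it is a circulant sign matrix with row sums $2E_{ab}$. The blocks with $a>b$ are determined by skew-symmetry.
\end{itemize}
Write $S_{\rm c}$ for this part of $S$, and let $\Pi$ be the orthogonal projection that averages a core vector over each cell. Every block has constant row and column sums, so $S_{\rm c}$ commutes with $\Pi$. Identifying cell-constant vectors with functions of $(a,j)$, we have
\begin{equation}\label{eq:Sc}
S_{\rm c}=8H\otimes\chi+2E\otimes I\ \text{ on }\operatorname{ran}\Pi,\qquad \|S_{\rm c}\|\le8m\ \text{ on }\ker\Pi .
\end{equation}
The second statement holds because the constant blocks vanish on $\ker\Pi$.

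We also regard $h$ as the core vector with value $h_a$ on cell $(a,j)$. Since $B=8\Pi$ on the core,
\begin{equation}\label{eq:h}
(\delta I-\kappa B+\kappa S_{\rm c})h=2\kappa(\tau I+E)h=-\beta\one .
\end{equation}

\subsection{The guards}

Write $\ell_a=\sum_j\ell_{aj}$ with $\ell_{aj}\in\{-1,0,1\}$ and $\sum_j|\ell_{aj}|=|\ell_a|$. A \emph{pattern} is a vector $s\in\{\pm1\}^d$ whose sum over each cell $(a,j)$ is $2\ell_{aj}$. All patterns have the same projection $\bar s=\Pi s$, and they satisfy $s\cdot h=2\,\ell\cdot h$.

\begin{lemma}\label{lem:patterns}
There is a set $\cS$ of at most $8d^2$ patterns such that $\max_{s\in\cS}s\cdot v\ge|v|/7$ for all $v\in\ker\Pi$.
\end{lemma}

Let $\eta=c_1/d$, where the small constant $c_1$ will also be fixed in Section~\ref{sec:energy}, and let $N=\lceil\eta^{-7}\rceil$. For each $s\in\cS$ take a set $V_s$ of $N$ guard pairs. Both guards of such a pair have $s^T$ as their row of $S$ in the core columns. That is, they receive an edge from the core nodes where $s=1$ and send an edge to all other core nodes.

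Between distinct pairs $i$ and $l$, all four entries of $S$ equal $Q_{il}$, where $Q$ is given by the next lemma.

\begin{lemma}\label{lem:tournament}
If $c_1$ is small enough, there is a skew-symmetric matrix $Q$ indexed by the pairs, with off-diagonal entries $\pm1$, such that for every $s\in\cS$ and every set $U$ of one, two or three pairs,
\[
\Big|\frac1N\sum_{i\in V_s}\prod_{l\in U}Q_{il}\Big|\le\eta^3 .
\]
\end{lemma}

This completes the definition of $G$. It is oriented by construction. It has no sinks, because every row of $\chi$ and every pattern contains both signs.

Let $x^\circ$ equal $\lambda h$ on the core and $0$ on the guards, where $\lambda=1/(\gamma\,\one\cdot h+\beta)$ and the sum $\one\cdot h$ runs over the core. By \eqref{eq:W} and \eqref{eq:h}, the inputs at $x^\circ$ are
\begin{equation}\label{eq:mu}
y=\lambda h\ \text{ on the core},\qquad y=\mu:=2\kappa\lambda(\ell\cdot h-\tau)\ \text{ on every guard}.
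\end{equation}
In case (a) of Lemma~\ref{lem:path}, $x^\circ$ is thus a fixed point with all guards exactly at threshold. In case (b), $|\mu|\le C2^{-k}$.

\begin{proposition}\label{prop:main}
For suitable $C_1$ and $c_1$, depending only on $\eps,\delta$, the following holds. If $G$ has $n$ nodes, there is $M\le n^C$ such that whenever $|\mu|\le1/M$ and $|x(0)-x^\circ|\le1/M$,
\[
|x(t)-x^\circ|\le M\big(e^{-t/M}|x(0)-x^\circ|+|\mu|\big)\qquad(t\ge0).
\]
\end{proposition}

\subsection{Discussion of the mechanism}

The following picture is informal and is not used in the proofs. The cell averages of the core are stable, while differences within a cell grow at rate $\delta$. A guard detects one pattern of differences and pushes back against it. Because the guards act through their own leaky firing rates, the differences obey a second-order equation with damping coefficient $1-\delta$. Together, the guards act as a wall around this damped system.

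The wall recedes when the guards are active, but only slightly, since the response of the cell averages is spread over many cells. The tournament $Q$ prevents a few guards from taking over the activity. Both effects rely on firing rates being nonnegative, which the eigenvalues of a single linear piece cannot detect.

The sign of the damping is the reason we need $\delta<1$. We do not know whether Theorem~\ref{thm:exact} holds for $\delta\ge1$. It would also be interesting to know whether the graph can be small, whether it can be a tournament, and whether the fixed point can attract globally.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:generic}}

We first record the eigenvalue argument of \cite{MDIC} in the form we need.

\begin{lemma}\label{lem:unstable}
Let $G$ be oriented with no sinks, and let the parameters be legal. Every fixed point has support of size at least two. If $|\sigma|\ge2$, then $L_\sigma$ has an eigenvalue with positive real part, so the points with bounded forward $L_\sigma$-orbit lie in a proper affine subspace.
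\end{lemma}

\begin{proof}
The origin is not fixed, since $\theta>0$. A fixed point with support $\{i\}$ would have $x_i=\theta$, and an out-neighbor of $i$ would then receive input $\eps\theta>0$.

For $i\ne j$ we have $W_{ij}W_{ji}\ge(1-\eps)(1+\delta)>1$. The characteristic polynomial of $-I+W_\sigma$ therefore has a negative coefficient, namely $\sum_{i<j}(1-W_{ij}W_{ji})$ with $i,j\in\sigma$. A monic real polynomial whose roots all lie in the closed left half-plane has nonnegative coefficients, so some root lies outside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $x$ be a fixed point with support $\sigma$, and put $\nu=((1+\delta)\one\cdot x-\theta)/(2\kappa)$. The fixed point equations give
\[
(\rho I+A_\sigma)x_\sigma=\nu\one,\qquad y_i=2\kappa(A_{i\sigma}x_\sigma-\nu)\quad(i\notin\sigma).
\]
In particular $\nu>0$. Suppose $y_i=0$ for some $i\notin\sigma$. Multiplying the first equation by $A_{i\sigma}\adj(\rho I+A_\sigma)$ and dividing by $\nu$ gives
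\[
\det(\rho I+A_\sigma)-A_{i\sigma}\adj(\rho I+A_\sigma)\one=0 .
\]
This is a monic integer equation for $\rho$, contrary to the hypothesis. Hence every fixed point is regular, and the dynamics near it are those of $L_\sigma$. By Lemma~\ref{lem:unstable}, it is not Lyapunov stable.

The limit of a convergent trajectory is a fixed point. From some integer time on, the trajectory is therefore a bounded $L_\sigma$-orbit with $|\sigma|\ge2$, and lies in one of finitely many proper affine subspaces. The time-$t$ maps of \eqref{eq:ctln} on $\mathbb R^n$ are bi-Lipschitz, so the preimages of these subspaces have measure zero.
\end{proof}

\subsection{The ingredients of the construction}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Clearly $h_0=1$. Put $w_a=h_a-1$ for $1\le a\le m$, and introduce the boundary values $w_0=w_{m+1}=-1$. The equation for $h$ becomes
\begin{equation}\label{eq:rec}
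w_{a-1}=\tau w_a+w_{a+1}\qquad(1\le a\le m).
\end{equation}
Thus $3|w_a|\le|w_{a-1}|+|w_{a+1}|$. Evaluating this where $|w_a|$ is largest among $1\le a\le m$ gives $|w_a|\le1/2$.

The sequence $\phi_a=2^{-a}+2^{-(m+1-a)}$ satisfies $\phi_{a-1}+\phi_{a+1}<3\phi_a$ and $\phi_0,\phi_{m+1}\ge1$. Evaluating at the maximum of $|w_a|/\phi_a$ gives $|w_a|\le\phi_a$. In particular, $|w_k|$ and $|w_{k+1}|$ are at most $\frac32\,2^{-k}$.

We will choose $\ell_1,\dots,\ell_m$ and set $\ell_0=-\sum_{a\ge1}\ell_a$, so that $\ell\cdot h=\sum_{a\ge1}\ell_aw_a$.

(a) Let $\Gamma_0$ be the additive group generated by $w_1,\dots,w_m$. Applying $\tau w_a=w_{a-1}-w_{a+1}$ repeatedly shows that $\tau^iw_k$ and $\tau^iw_{k+1}$ belong to $\Gamma_0$ for $0\le i<k$. Since $\tau$ is an algebraic integer of degree at most $k$, the group $\Gamma_0$ contains the module $\mathbb Z[\tau]w_k+\mathbb Z[\tau]w_{k+1}$. By \eqref{eq:rec} this module contains $w_0=-1$, and hence $\tau$.

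(b) Start from $\tau=-\tau w_0=-\tau^2w_1-\tau w_2$. Given a remainder $bw_a+b'w_{a+1}$, set $\ell_a=\lfloor b\rfloor$. If $\{b\}$ is the fractional part of $b$, then by \eqref{eq:rec} the new remainder is
\[
(b'+\{b\}\tau)w_{a+1}+\{b\}w_{a+2}.
\]
The bounds $|b|\le16$ and $|b'|\le4$ hold at every step. Do this for $a=1,\dots,k-1$, and set the other $\ell_a$ with $a\ge1$ to zero. The final remainder is at most $20\cdot\frac32\,2^{-k}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Let $s$ be a uniformly random pattern and let $v\in\ker\Pi$. The contributions of different cells to $s\cdot v$ are independent and have mean zero. For distinct nodes $i,i'$ in cell $(a,j)$ we have $\EE s_is_{i'}=(4\ell_{aj}^2-8)/56<0$. Since $v$ sums to zero on each cell, it follows that $\EE(s\cdot v)^2\ge|v|^2$.

By Carath\'eodory's theorem, $\EE ss^T$ is a convex combination of at most $d^2$ matrices $ss^T$. For every $v\in\ker\Pi$, one of these patterns has $|s\cdot v|\ge|v|$. Let $\cS$ consist of these patterns and their images under simultaneous cyclic rotation of all cells. The eight rotations of a pattern add up to $8\bar s$, so their inner products with $v$ add up to zero. The largest is therefore at least one seventh of the largest absolute value.
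\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
Choose the entries of $Q$ above the diagonal independently and uniformly. For fixed $s$ and $U$, the terms with $i\notin U$ are independent uniform signs, and the other terms vanish. By Hoeffding's inequality, the required bound fails with probability at most $2e^{-N\eta^6/2}\le2e^{-1/(2\eta)}$. There are at most $3|\cS|^4N^3$ bounds to satisfy, and $|\cS|\le8\eta^{-2}$. A union bound completes the proof for small $\eta$.
\end{proof}

\subsection{The dynamics near $x^\circ$}

Near $x^\circ$ all core inputs are positive. We therefore study the \emph{auxiliary system} obtained by removing the thresholds from the core, while keeping them on the guards. Write $\xi=x-x^\circ=(u,z)$, where $u\in\mathbb R^d$ is the core part and $z\ge0$ is the guard part. Until the end of Section~\ref{sec:energy}, $y$ denotes the vector of guard inputs and $s_i$ the pattern of guard $i$. Put
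\[
\bar u=\Pi u,\qquad v=u-\bar u,\qquad r=[y]_+,\qquad Z=\one\cdot z,\qquad R=\one\cdot r,
\]
\[
D=\gamma(\one\cdot\bar u+Z)-\kappa\,\bar s\cdot\bar u .
\]
Let $K$ and $\Gamma$ be the restrictions of $\kappa S_{\rm c}$ to $\operatorname{ran}\Pi$ and $\ker\Pi$. Both are skew-symmetric, and $\|\Gamma\|\le Cm$ by \eqref{eq:Sc}. Let $W_{\rm g}$ be the guard block of $(1+\delta)I-\kappa B+\kappa S$. By \eqref{eq:W} and \eqref{eq:mu}, the auxiliary system is
\begin{align}
\dot{\bar u}&=(K-\beta)\bar u-\gamma(\one\cdot\bar u+Z)\one-\kappa Z\bar s,\label{eq:ubar}\\
\dot v&=(\delta+\Gamma)v-\kappa\sum_iz_i(s_i-\bar s),\label{eq:v}\\
\dot z&=-z+r,\qquad y_i=\mu-D+\kappa s_i\cdot v+(W_{\rm g}z)_i .\label{eq:z}
\end{align}
It preserves the condition $z\ge0$, and it gives $\dot Z=-Z+R$.

From now on $M$ denotes a quantity bounded by $n^C$, which may change from line to line. The constants in the next two lemmas do not depend on $C_1$ or $c_1$, provided that $C_1$ is large and $c_1$ is small.

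The first lemma shows that the single number $D$ controls both $v$ and $z$, up to a small error.

\begin{lemma}\label{lem:wall}
There is a constant $C_2$ such that, with $\tilde D=D+|\mu|+C_2\eta(R+Z)$, every state with $z\ge0$ satisfies
\[
\kappa\,s\cdot v+\kappa|z|\le\tilde D\qquad\text{for all }s\in\cS .
\]
In particular, $|v|+|z|\le C\tilde D$.
\end{lemma}

\begin{proof}
For a pair $i$, let $Z_i$ and $R_i$ be the sums of $z$ and $r$ over that pair, and let $X_i=\sum_lQ_{il}Z_l$. If $i\in V_s$, the mean of the two inputs to the pair is
\[
\mu-D+\kappa s\cdot v+\tfrac12(1-\eps)Z_i+\kappa X_i .
\]
Since $y\le r$ and $Z_i\ge0$,
\begin{equation}\label{eq:pair}
\kappa s\cdot v+\kappa X_i\le D+|\mu|+R_i\qquad(i\in V_s).
\end{equation}
If $Z=0$, we average this over $V_s$ and are done.

Otherwise put $Y_i=X_i/Z\in[-1,1]$ and $b=(\sum_lZ_l^2)^{1/2}/Z\le1$. Note that $bZ\ge|z|$. Let $\EE$ denote the average over $i\in V_s$. Expand the powers of $Y_i$ and apply Lemma~\ref{lem:tournament}, using $Q_{il}^2=1$ for $i\ne l$ and $1/N\le\eta^3$. This gives
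\[
\EE Y=O(\eta^3),\qquad \EE Y^2=b^2+O(\eta^3),\qquad \EE Y^3=O(\eta^3),
\]
with absolute implied constants.

Set $b'=b+\eta$ and use the weights $\pi_i=(b'+Y_i)^2\in[0,9]$. Then
\[
\EE\pi=b'^2+b^2+O(\eta^3)\ge\eta^2/2,\qquad \EE(\pi Y)=2b'b^2+O(\eta^3).
\]
The weighted average of $Y$ is therefore
\[
\frac{2b'b^2}{b'^2+b^2}+O(\eta)\ \ge\ \frac{b^2}{b'}-O(\eta)\ \ge\ b-O(\eta).
\]
The weighted average of $R_i$ is at most $18R/(N\eta^2)\le18\eta R$. Averaging \eqref{eq:pair} with these weights proves the first claim. The second follows from Lemma~\ref{lem:patterns}.
\end{proof}

\subsection{The response of the cell averages}

Equation \eqref{eq:ubar} and the equation $\dot Z=-Z+R$ form a stable linear system with input $R$ and output $D$. Fix a constant $\alpha$ with
\begin{equation}\label{eq:alpha}
\delta<\alpha<\min\{1,\beta\}.
\end{equation}
This is the step that requires $\delta<1$.

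\begin{lemma}\label{lem:popov}
Every solution of the auxiliary system satisfies, for all $T\ge0$,
\[
\int_0^TR\big((1-\alpha)D+\dot D\big)\,dt\ \ge\ c\int_0^T\Big(\frac{p}{\Lambda^2}D^2+\frac1dR^2\Big)dt-M|\xi(0)|^2 .
\]
\end{lemma}

\begin{proof}
On $\operatorname{ran}\Pi$ let $P=\beta I-K+\gamma\one\one^T$. Its symmetric part is at least $\beta I$, so $\|e^{-tP}\|\le e^{-\beta t}$. For $\re\zeta>-\beta$ define
\[
\varphi(\zeta)=-(\zeta+P)^{-1}(\gamma\one+\kappa\bar s),\qquad F(\zeta)=\gamma(\one\cdot\varphi+1)-\kappa\bar s\cdot\varphi .
\]
Then $F$ is the transfer function from $Z$ to $D$. Take the Hermitian inner product of
\[
(\zeta+\beta-K)\varphi=-\gamma(\one\cdot\varphi+1)\one-\kappa\bar s
\]
with $\varphi$. The real part of the result is
\begin{equation}\label{eq:ReF}
\re F(\zeta)=(\beta+\re\zeta)|\varphi|^2+\gamma|\one\cdot\varphi+1|^2>0 .
\end{equation}
Since $1\le|\one\cdot\varphi+1|+\sqrt d\,|\varphi|$, we also have
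\begin{equation}\label{eq:lowerF}
\re F(i\omega)\ge c/d\qquad(\omega\in\mathbb R).
\end{equation}

\emph{Step 1: $g:=F(0)\le C\Lambda^2/p$.} Write $\bar s=s^{(0)}+s^{(1)}$, where $s^{(0)}$ is obtained by averaging over $j\in\mathbb F_p$ for each $a$. Then $|s^{(0)}|^2\le\Lambda^2/p$ and $|s^{(1)}|^2\le\Lambda$. On vectors with zero average over $j$, all singular values of $H\otimes\chi$ are at least $\sqrt p$. Hence there is such a vector $\varphi_1$ with $8(H\otimes\chi)\varphi_1=s^{(1)}$ and $|\varphi_1|^2\le\Lambda/p$.

Put $\varphi_0=\varphi_1-\one/d$, so that $\one\cdot\varphi_0=-1$ and $|\varphi_0|^2\le C\Lambda^2/p$. By \eqref{eq:Sc},
\[
q:=P\varphi_0+\gamma\one+\kappa\bar s=\beta\varphi_0-2\kappa(E\otimes I)\varphi_0+\kappa s^{(0)},
\]
so $|q|^2\le C\Lambda^2/p$. The difference $\psi=\varphi(0)-\varphi_0$ satisfies $P\psi=-q$. Therefore
\[
\beta|\psi|^2+\gamma(\one\cdot\psi)^2=-\psi\cdot q\le|q|^2/\beta .
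\]
As $\one\cdot\psi=\one\cdot\varphi(0)+1$, the bound on $g$ follows from \eqref{eq:ReF}.

\emph{Step 2: a frequency inequality.} By \eqref{eq:ReF}, $F$ maps the half-plane $\re\zeta>-\beta$ holomorphically into the right half-plane. The Schwarz--Pick lemma gives
\[
\frac{|F(\zeta)-F(\zeta')|^2}{\re F(\zeta)\,\re F(\zeta')}\le\frac{|\zeta-\zeta'|^2}{(\beta+\re\zeta)(\beta+\re\zeta')} .
\]
Take $\zeta=i\omega$, first with $\zeta'=-i\omega$ and then with $\zeta'=0$. Writing $F=F(i\omega)$ and using $F(-i\omega)=\overline F$, we obtain
\[
|\im F|\le\frac{|\omega|}{\beta}\re F,\qquad |F|^2\le g\Big(2+\frac{\omega^2}{\beta^2}\Big)\re F .
\]
The first of these is Brune's inequality. Together with \eqref{eq:alpha}, it yields
\[
\re\frac{(1-\alpha+i\omega)F}{1+i\omega}
=\frac{(1-\alpha+\omega^2)\re F-\alpha\omega\im F}{1+\omega^2}
\ge\frac{1-\alpha+(1-\alpha/\beta)\omega^2}{1+\omega^2}\re F\ge c\re F .
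\]
The second inequality, Step 1 and \eqref{eq:lowerF} now give
\begin{equation}\label{eq:freq}
\re\frac{(1-\alpha+i\omega)F}{1+i\omega}\ge c\Big(\frac p{\Lambda^2}\,\frac{|F|^2}{1+\omega^2}+\frac1d\Big).
\end{equation}

\emph{Step 3: return to the time domain.} On $[0,T]$ write $D=D_0+D_1$. Here $D_0$ is the output for zero initial state and the input $R$, extended by zero outside $[0,T]$, and $D_1$ is the output for the given initial state and zero input. The transfer function from $R$ to $D_0$ is $F(i\omega)/(1+i\omega)$. By Plancherel's theorem and \eqref{eq:freq}, the claimed inequality holds for $D_0$, without the last term.

The free response decays exponentially at a rate depending only on $\beta$, so $\int_0^\infty(D_1^2+\dot D_1^2)\le M|\xi(0)|^2$. To finish, use $D_0^2\ge D^2/2-D_1^2$, and absorb $R((1-\alpha)D_1+\dot D_1)$ into half of the $R^2$ term by Young's inequality.
\end{proof}

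\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:energy}

\emph{Step 1: an energy inequality.} Along a solution of the auxiliary system, let
\[
\mathcal E=\tfrac12|\dot v|^2+(1-\alpha)\,v\cdot\dot v+\tfrac12|v|^2+\tfrac12|r|^2 .
\]
Then $0\le\mathcal E\le M(|\xi|^2+\mu^2)$. Put $f=-\kappa\sum_ir_i(s_i-\bar s)$. From \eqref{eq:v} and \eqref{eq:z},
\[
\ddot v=(\delta-1+\Gamma)\dot v+(\delta+\Gamma)v+f .
\]
Since $\Gamma$ is skew-symmetric and $\|\Gamma\|\le Cm$, the derivative of the first three terms of $\mathcal E$ is at most
\[
-(\alpha-\delta)|\dot v|^2+Cm\big(|v||\dot v|+|v|^2\big)+\big(\dot v+(1-\alpha)v\big)\cdot f
\ \le\ Cm^2|v|^2+\big(\dot v+(1-\alpha)v\big)\cdot f .
\]

The derivative of $\frac12|r|^2$ is $r\cdot\dot y$. By \eqref{eq:z},
\[
y_i+\dot y_i=\mu-(D+\dot D)+\kappa s_i\cdot(v+\dot v)+(W_{\rm g}r)_i .
\]
Using $r\cdot y=|r|^2$, we get
\[
r\cdot\dot y=\mu R-R(D+\dot D)-(v+\dot v)\cdot f+r\cdot(W_{\rm g}-I)r .
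\]
The skew-symmetric part of $W_{\rm g}$ does not contribute to the last term. The two guards $i,i'$ of a pair satisfy $y_i-y_{i'}=(1+\delta)(z_i-z_{i'})$. As $\delta<2\kappa$, the pair contributes
\[
\delta(r_i^2+r_{i'}^2)-\kappa(r_i+r_{i'})^2\le\kappa(r_i-r_{i'})^2\le\kappa(1+\delta)^2(z_i-z_{i'})^2 .
\]
When we add the two derivatives, the terms $\dot v\cdot f$ cancel, leaving
\[
\dot{\mathcal E}\le Cm^2\big(|v|^2+|z|^2\big)-\alpha\,v\cdot f-R(D+\dot D)+\mu R .
\]
By Lemma~\ref{lem:wall} and $r\ge0$, we have $-v\cdot f=\kappa\sum_ir_i\,s_i\cdot v\le R\tilde D$ and $|v|^2+|z|^2\le C\tilde D^2$. Consequently
\begin{equation}\label{eq:energy}
\dot{\mathcal E}\le-R\big((1-\alpha)D+\dot D\big)+Cm^2(D^2+\mu^2)+C(\eta+m^2\eta^2)(R^2+Z^2)+C|\mu|R .
\end{equation}

\emph{Step 2: an integral bound.} Since $\frac{d}{dt}Z^2\le R^2-Z^2$, we have $\int_0^TZ^2\le Z(0)^2+\int_0^TR^2$. Also $\eta+m^2\eta^2\le2c_1/d$, because $m^2\le d$ and $c_1\le1$.

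Integrate \eqref{eq:energy} over $[0,T]$, use $\mathcal E(T)\ge0$, and apply Lemma~\ref{lem:popov}. Absorb $C|\mu|R$ into half of the $R^2$ term of that lemma. By \eqref{eq:p} we obtain
\[
(cC_1-C)\,m^2\int_0^TD^2+\frac{c-Cc_1}{d}\int_0^TR^2\le M\big(|\xi(0)|^2+(1+T)\mu^2\big),
\]
where $c$ and $C$ do not depend on $C_1$ or $c_1$. Now fix $C_1$ large and $c_1$ small, so that both coefficients are positive.

This bounds the integrals of $D^2$ and $R^2$, and hence that of $Z^2$. Lemma~\ref{lem:wall} then bounds the integral of $|v|^2+|z|^2$. The stable linear equation \eqref{eq:ubar}, driven by $Z$, bounds the integral of $|\bar u|^2$. Thus there is $M_0\le n^C$ such that every solution with $z(0)\ge0$ satisfies
\begin{equation}\label{eq:L2}
\int_0^T|\xi|^2\,dt\le M_0\big(|\xi(0)|^2+(1+T)\mu^2\big)\qquad(T\ge0).
\end{equation}

\emph{Step 3: exponential decay.} We have $|\dot\xi|\le M(|\xi|+|\mu|)$. Integrating $\frac d{dt}|\xi|^2$ and using \eqref{eq:L2} gives
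\begin{equation}\label{eq:sup}
|\xi(t)|^2\le M_1\big(|\xi(0)|^2+(1+t)\mu^2\big)
\end{equation}
for some $M_1\le n^C$. Let $T=2M_0M_1$. By \eqref{eq:L2}, there is $t_0\in[0,T]$ with
\[
|\xi(t_0)|^2\le\frac{M_0}{T}\big(|\xi(0)|^2+(1+T)\mu^2\big).
\]
Applying \eqref{eq:sup} from time $t_0$ gives $|\xi(T)|^2\le\frac12|\xi(0)|^2+M\mu^2$. Iterating this, and using \eqref{eq:sup} between multiples of $T$, we conclude that
\[
|\xi(t)|\le M\big(e^{-t/M}|\xi(0)|+|\mu|\big)\qquad(t\ge0).
\]

Finally, the core inputs at $x^\circ$ are at least $\lambda/2\ge c/d$, and $\|W\|\le Cn$. If $|\xi(0)|$ and $|\mu|$ are at most a sufficiently large negative power of $n$, the core inputs therefore stay positive along the whole solution. It is then a solution of the CTLN. Enlarging $M$ completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:small}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
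Let $k$ be the degree of $\rho$, and construct $G$ using Lemma~\ref{lem:path}(a). Then $\mu=0$, so $x^*=x^\circ$ is a fixed point by \eqref{eq:mu}. It is locally exponentially stable by Proposition~\ref{prop:main}. If $x^*\in\cR_\sigma$, then $\sigma$ contains the core, and $L_\sigma$ has an eigenvalue with positive real part by Lemma~\ref{lem:unstable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Construct $G$ using Lemma~\ref{lem:path}(b). Then $\Lambda\le Ck$, $p\le Ck^4$ and $d\le Ck^5$. The number of nodes is
\[
d+2|\cS|N\le Cd^9\le Ck^{45}.
\]
We may thus take $k=\lfloor cn^{1/45}\rfloor$. Since $|\mu|\le C2^{-k}$ and $M\le n^C$, Proposition~\ref{prop:main} applies for large $n$. It gives the stated bound for all $t\ge nM$, after decreasing $c$.

Let $U$ be the set of states within $n^{-C}$ of $x^\circ$. The bound shows that the limit set $\omega(U)$ lies in the much smaller ball of radius $\exp(-cn^{1/45})$, and so in the interior of $U$ relative to the state space. A compact neighborhood with this property has an attractor as its limit set \cite{Conley}.
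\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}

At the standard parameters,
\[
\Phi:=4(I-W)=6J-2I-3A\equiv I\pmod3 .
\]
Hence every principal minor $\det\Phi_\sigma$ is congruent to $1$ modulo $3$. The same is true when a column of $\Phi_\sigma$ is replaced by $\one$. This proves nondegeneracy. The upper bound on $\Delta_n$ follows from Theorem~\ref{thm:small}.

For the lower bound, it suffices to consider an oriented graph with no sinks on exactly $n\ge3$ nodes. The unique fixed point $x^\sigma$ of $L_\sigma$ equals $4\Phi_\sigma^{-1}\one$ on $\sigma$ and vanishes elsewhere. The inputs there are
\[
y_i(x^\sigma)=x_i^\sigma\quad(i\in\sigma),\qquad y_i(x^\sigma)=1-\Phi_{i\sigma}\Phi_\sigma^{-1}\one\quad(i\notin\sigma).
\]
After multiplication by $\det\Phi_\sigma$, each of these is an integer congruent to $1$ modulo $3$. Since $|\det\Phi_\sigma|\le(6n)^n$,
\begin{equation}\label{eq:gap}
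|y_i(x^\sigma)|\ge(6n)^{-n}\qquad\text{for all }i\text{ and }\sigma .
\end{equation}
Four times the coefficient matrix of $L_\sigma$ is a nonsingular integer matrix with bounded entries. By Cramer's rule, the inverse of the coefficient matrix has norm at most $n^{Cn}$.

Let $\mathcal A$ be an attractor of diameter $\Delta$, let $x\in\mathcal A$, and choose $\sigma$ with $x\in\cR_\sigma$. The time average of the vector field along the orbit of $x$ tends to zero, because the orbit is bounded. The vector field is $Cn$-Lipschitz, so its norm at $x$ is at most $Cn\Delta$. It follows that $|x-x^\sigma|\le n^{Cn}\Delta$.

Suppose that $\Delta\le n^{-C'n}$ for a sufficiently large constant $C'$. By \eqref{eq:gap}, each $y_i$ has the same strict sign throughout $\mathcal A$ as at $x^\sigma$. Since $x\in\cR_\sigma$, both $x^\sigma$ and $\mathcal A$ lie in the interior of $\cR_\sigma$. In particular, $x^\sigma$ is a fixed point of the CTLN, and so $|\sigma|\ge2$.

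As $\mathcal A$ is Lyapunov stable, a set of initial conditions with nonempty interior has bounded forward orbits that remain in $\cR_\sigma$. This contradicts Lemma~\ref{lem:unstable}. Hence $\Delta>n^{-C'n}$. \qed

\end{document}
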